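# Box coverings give the lattice programming gap up to a logarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Lambda\subset\mathbb Z^d$, $d\ge 2$, be a full-dimensional lattice and let $\mathbf l\in\mathbb R^d_{>0}$. If a box $\{\mathbf 0\le\mathbf x\le\mathbf b\}$ meets every residue class of $\mathbb Z^d$ modulo $\Lambda$, then $\mathbf l\cdot\mathbf b$ is an upper bound for the lattice programming gap $\operatorname{gap}(\Lambda,\mathbf l)$. We prove that the best bound of this kind is at most $C\log d\cdot\operatorname{gap}(\Lambda,\mathbf l)$, where $C$ is an absolute constant. The order $\log d$ is optimal.

**Keywords:** lattice programming gap; lattice coverings; subset sums; Cayley digraphs; Frobenius numbers

**AMS Subject Classification:** 90C10; 11H31; 11B75; 11D07

## 1. Introduction and statement of results

Let $\Lambda\subset\mathbb Z^d$ be a $d$-dimensional lattice and let $\mathbf l\in\mathbb R^d_{>0}$. The *lattice programming gap* of Hoşten and Sturmfels [13] is the number
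$$\operatorname{gap}(\Lambda,\mathbf l)=\max_{\mathbf r\in\mathbb Z^d}\ \min\{\mathbf l\cdot\mathbf x:\ \mathbf x\equiv\mathbf r \ (\mathrm{mod}\ \Lambda),\ \mathbf x\in\mathbb Z^d_{\ge0}\}.$$
We write $\operatorname{gap}^{\pm}(\Lambda,\mathbf l)$ for its signed version, in which $\mathbf x$ ranges over the whole class $\mathbf r+\Lambda$ and has cost $\sum_i l_i|x_i|$.

Call $\mathbf b\in\mathbb Z^d_{\ge0}$ *complete* if every class of $\mathbb Z^d/\Lambda$ contains a point $\mathbf x$ with $\mathbf 0\le\mathbf x\le\mathbf b$, and put
$$\operatorname{box}(\Lambda,\mathbf l)=\min\{\mathbf l\cdot\mathbf b:\ \mathbf b\text{ is complete}\}.$$
Thus $\operatorname{box}(\Lambda,\mathbf l)$ is the cost of the cheapest stock of generators, chosen before $\mathbf r$ is known, from which every class can be assembled. Clearly
$$\operatorname{gap}^{\pm}(\Lambda,\mathbf l)\le\operatorname{gap}(\Lambda,\mathbf l)\le\operatorname{box}(\Lambda,\mathbf l).$$

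Aliev [3] proved the sharp inequality $\operatorname{gap}(\Lambda,\mathbf l)\le(\det(\Lambda)-1)\|\mathbf l\|_\infty$ by using one particular box, the Gram–Schmidt box of a triangular basis of $\Lambda$. For the lattices of the Frobenius problem this box gives Brauer's bound [6].

For an individual lattice the Gram–Schmidt box can be far too expensive. Take an odd prime $D$, the lattice $x_1+\lceil\sqrt D\rceil x_2\equiv0 \pmod D$, and $\mathbf l=(1,1)$. The Gram–Schmidt box gives the bound $D-1$ for either order of the coordinates, while the gap is at most $2\sqrt D$.

We ask whether this loss is due to the choice of the box, or to the use of boxes at all. The first theorem shows that a well chosen box loses very little. Throughout, $\log$ is the natural logarithm.

**THEOREM 1.1.** *There is an absolute constant $C$ such that for every $d\ge2$, every $\mathbf l\in\mathbb R^d_{>0}$ and every $d$-dimensional lattice $\Lambda\subset\mathbb Z^d$*
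$$\operatorname{box}(\Lambda,\mathbf l)\le C\log d\cdot\operatorname{gap}^{\pm}(\Lambda,\mathbf l)\le C\log d\cdot\operatorname{gap}(\Lambda,\mathbf l).\tag{1.1}$$

The proof gives $C=45000$, which we have not tried to optimise. The second theorem shows that the order $\log d$ is sharp, and that a loss growing with $d$ persists for arbitrarily large gaps. Let $\mathbf 1$ be the all-one vector.

**THEOREM 1.2.** (i) *For every $d\ge2$ there is a $d$-dimensional lattice $\Lambda\subset\mathbb Z^d$ with $\operatorname{gap}(\Lambda,\mathbf 1)=1$ and $\operatorname{box}(\Lambda,\mathbf 1)=\lceil\log_2(d+1)\rceil$.*

(ii) *For $d=2^k$, $k\ge1$, and every odd $q\ge3$ there is a $d$-dimensional lattice $\Lambda\subset\mathbb Z^d$ with $(q-1)/2\le\operatorname{gap}(\Lambda,\mathbf 1)\le q$ and $\operatorname{box}(\Lambda,\mathbf 1)\ge(q/e-1)\sqrt{\log_2d}$.*

With unit costs and $\Lambda$ the lattice of relations of a generating set, Theorem 1.1 reads as follows.

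**COROLLARY 1.3.** *Let $S$ be a set of $d\ge2$ elements of a finite abelian group $G$. Suppose that every element of $G$ is a sum of at most $h$ elements of $S\cup(-S)$. Then there is a sequence of at most $Ch\log d$ elements of $S$, with repetitions allowed, whose subsequence sums cover $G$.*

In particular, the directed diameter of an abelian Cayley digraph with $d\ge2$ generators is at most $C\log d$ times its undirected diameter. No bound in terms of the undirected diameter alone is possible [19, Corollary 5.2].

We know of no earlier study of the ratio $\operatorname{box}/\operatorname{gap}$, but two bounds for it are readily available. The choice $b_i=\lfloor \operatorname{gap}(\Lambda,\mathbf l)/l_i\rfloor$ shows that it is at most $d$. By Erdős and Rényi [9], the group $\mathbb Z^d/\Lambda$ is covered by the subset sums of $O(\log\det(\Lambda))$ elements, and adding their optimal representatives bounds the ratio by $O(\log\det(\Lambda))$. Only the cheapest generator in each nonzero class matters, so one may assume $d<\det(\Lambda)$. Hence (1.1) implies both bounds up to a constant. Lev, Muzychuk and Pinchasi [17] obtained coverings by subset sums in terms of a different parameter, the exponent of the group.

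The number $\operatorname{gap}(\Lambda,\mathbf l)+\sum_il_i$ is the covering radius of a simplex [2]. After the work of Kannan and Lovász [15] and of Reis and Rothvoss [18], covering radii are now known to be determined by volumes of projections up to a factor $O(\log d)$; see Wang and Xue [21]. Two obstacles separate this from (1.1). The term $\sum_il_i$ can be much larger than the gap. Moreover, the estimate in [21] already loses a logarithm for the cube and $\mathbb Z^d$, and this loss would multiply the one incurred in choosing the box. We deal with the second obstacle in Sections 2 and 3, and with the first in Section 4.

## 2. Coverings of $\mathbb R^n$ by sums of convex bodies

Let $L\subset\mathbb R^n$ be an $n$-dimensional lattice. A *lattice subspace* is a subspace $W$ spanned by vectors of $L$, and $\pi_W$ is the orthogonal projection onto $W^\perp$. Convex bodies are compact and have nonempty interior.

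**PROPOSITION 2.1.** *Suppose that for each lattice subspace $W\ne\mathbb R^n$ we are given a convex body $K_W\subset\mathbb R^n$ with $\operatorname{vol}(\pi_WK_W)\ge\det(\pi_WL)$, the volume being taken in $W^\perp$. Then there are lattice subspaces $W_1,\dots,W_m$ of codimensions $k_1>\dots>k_m\ge1$ and numbers $t_j\ge0$ such that*
$$t_1K_{W_1}+\dots+t_mK_{W_m}+L=\mathbb R^n,\qquad \sum_{i\ge j}t_ik_i\le6k_j\quad(1\le j\le m).\tag{2.1}$$

When all $K_W$ are dilates of one body, this gives Theorem 1.2 of [21] up to a constant. We need the shape to vary with $W$, so we give a proof. Its method is not new. It is the cutting procedure of Angehrn and Siu [4] with Helmke's deficit [12]. We apply it to the basis type divisors of Fujita and Odaka [10], using pairs of valuations as in [1, 22]. Algebro-geometric proofs of the subspace flatness conjecture, by Wang and Xue and by Reis and Rothvoss, are reported in [21], which also refers to a proof by Song and Zhang.

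After a linear change of coordinates, let $L=\mathbb Z^n$. Put $T=(\mathbb C^*)^n$, and let $\mathfrak m$ be the ideal of its identity $1$ in the ring of Laurent polynomials. We use the language of [16, Chapter 9].

A *valuation* $v$ is the order of vanishing along a prime divisor over $T$. Its *centre* is the image of that divisor in $T$, and $A(v)>0$ is its log discrepancy. Let $\mathcal V$ be the set of valuations whose centre contains $1$.

A formal product $\mathfrak D$ of nonzero ideals with nonnegative exponents is *log canonical* (lc) if $v(\mathfrak D)\le A(v)$ for all $v$. It is *lc at* $1$ if this holds for all $v\in\mathcal V$. In the latter case, for a nonzero ideal $\mathfrak a\subset\mathfrak m$, put
$$\operatorname{lct}(\mathfrak D;\mathfrak a)=\min\left\{\frac{A(v)-v(\mathfrak D)}{v(\mathfrak a)}:\ v\in\mathcal V,\ v(\mathfrak a)>0\right\}.$$
The minimum is attained on any log resolution. We use three known facts.

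**(A)** *If $\mathfrak D$ has rational exponents and $\mathfrak D\,(\mathfrak a_1+\dots+\mathfrak a_r)^\lambda$ is lc at $1$, then $\mathfrak D\,\mathfrak a_1^{\lambda_1}\cdots\mathfrak a_r^{\lambda_r}$ is lc at $1$ for some $\lambda_i\ge0$ with sum $\lambda$.*

This follows from the summation formula for multiplier ideals [14, Corollary 2],
$$\mathcal J\big((\mathfrak a_1+\dots+\mathfrak a_r)^\lambda\mathfrak b^\beta\big)=\sum_{\lambda_1+\dots+\lambda_r=\lambda}\mathcal J\big(\mathfrak a_1^{\lambda_1}\cdots\mathfrak a_r^{\lambda_r}\mathfrak b^\beta\big).$$
Indeed, multiply all exponents by $1-\varepsilon$. The left side is then trivial at $1$, hence so is one summand. Now let $\varepsilon\to0$.

**(B)** *For fixed exponents $\alpha_i$, the threshold $\operatorname{lct}(\prod f_i^{\alpha_i};f)$ takes finitely many values as the $f_i$ and $f$ vary in a finite-dimensional space.*

This holds because the parameter space splits into finitely many strata, each carrying a simultaneous log resolution.

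**(C)** *Let $\omega$ be a Kähler form on a Stein manifold of dimension $n$, and let $\psi$ be plurisubharmonic with $i\partial\bar\partial\psi\ge\omega$. Every $\bar\partial$-closed $(n,1)$-form that is square integrable with weight $e^{-2\psi}$ is $\bar\partial$ of an $(n,0)$-form with the same property.*

This is Hörmander's theorem in the form of [8, Corollary 5.3].

**LEMMA 2.2.** *Let $\mathfrak D=\prod f_j^{\alpha_j}$ be lc, and suppose that $v(\mathfrak D)=A(v)$ for some $v$ with centre $\{1\}$. Let $Q=\sum\alpha_j\operatorname{Newt}(f_j)$, where $\operatorname{Newt}$ is the Newton polytope. Then $Q+\mathbb Z^n=\mathbb R^n$.*

PROOF. Fix $\mathbf r\in\mathbb R^n$ and $\eta\in(0,1)$. Choose $\varepsilon\in(0,\eta)$ with $(1-\varepsilon)v(\mathfrak D)+\eta v(\mathfrak m)>A(v)$. With $\mathbf x=(\log|z_1|,\dots,\log|z_n|)$, put
$$\psi=(1-\varepsilon)\sum_j\alpha_j\log|f_j|+\frac\eta2\log\sum_i|z_i-1|^2+\mathbf r\cdot\mathbf x+\eta\sqrt{1+|\mathbf x|^2}.$$
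All terms are plurisubharmonic, and the last is the potential of a Kähler form. The function $e^{-2\psi}$ is locally integrable away from $1$ and is not integrable near $1$. Also $\psi\le h_{Q'}(\mathbf x)+O(1)$, where $h_{Q'}$ is the support function of the closed $2\eta$-neighbourhood $Q'$ of $(1-\varepsilon)Q+\mathbf r$.

Let $\chi$ be smooth, compactly supported and equal to $1$ near $1$. Apply (C), trivialising $(n,0)$-forms by $\bigwedge dz_i/z_i$. We obtain a function $u$ with $\bar\partial u=\bar\partial\chi$ and $\int_T|u|^2e^{-2\psi}<\infty$ for Haar measure. Near $1$ the function $u$ is holomorphic, so $u(1)=0$. Thus $F=\chi-u$ is a nonzero holomorphic function with $\int_T|F|^2e^{-2h_{Q'}(\mathbf x)}<\infty$.

By Parseval's identity, any exponent $\mathbf p\in\mathbb Z^n$ in the Laurent series of $F$ satisfies
$$\int_{\mathbb R^n}e^{2\mathbf p\cdot\mathbf x-2h_{Q'}(\mathbf x)}\,d\mathbf x<\infty.$$
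This forces $\mathbf p\in Q'$. Letting $\eta\to0$, we find an integer point in $Q+\mathbf r$. Since $\mathbf r$ was arbitrary, the lemma follows. $\square$

PROOF OF PROPOSITION 2.1. We will choose successively finite-dimensional spaces $P_1,P_2,\dots$ spanned by monomials, and rational numbers $\alpha_1,\alpha_2,\ldots\ge0$. Let $F_i$ be the set of polynomials obtained by multiplying together all members of a basis of $P_i$. Put
$$S_i(v)=\max_{f\in F_i}v(f),\qquad a_j(v)=A(v)-\sum_{i<j}\alpha_iS_i(v),\qquad \mathcal D_j=\Big\{\prod_{i<j}f_i^{\alpha_i}:f_i\in F_i\Big\}.$$
The maximum $S_i(v)$ is attained by any basis adapted to the filtration of $P_i$ by $v$. Any two filtrations of a vector space have a common adapted basis. Therefore
$$A(v)-v(\mathfrak D)\ge a_j(v)\qquad(\mathfrak D\in\mathcal D_j),\tag{2.2}$$
and for any two valuations some $\mathfrak D\in\mathcal D_j$ gives equality for both. We call such a $\mathfrak D$ *adapted* to them.

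Translations of $T$ preserve each $P_i$, and hence preserve $a_j$. The construction will maintain $a_j\ge0$, so all members of $\mathcal D_j$ will be lc.

*Step 1: the least centre is a subtorus.* Assume $a_j\ge0$. Let $\mathcal Z_j$ consist of $T$ and the centres of all $v\in\mathcal V$ with $a_j(v)=0$. Take $Z_j\in\mathcal Z_j$ of least dimension. We claim that $Z_j\subset Z'$ for every $Z'\in\mathcal Z_j$.

We may assume that both are proper subsets of $T$. Let $I$ and $I'$ be their ideals, and choose $\mathfrak D$ adapted to the two corresponding valuations. Then $\mathfrak DI^\lambda I'^{\lambda'}$ is not lc at $1$ whenever $\lambda+\lambda'>0$. By (A), $\operatorname{lct}(\mathfrak D;I+I')=0$. A valuation $w\in\mathcal V$ attaining this threshold has centre in $Z_j\cap Z'$, and $a_j(w)=0$ by (2.2). Minimality of the dimension proves the claim.

For $z\in Z_j$ we have $z^{-1}Z_j\in\mathcal Z_j$, and so $z^{-1}Z_j=Z_j$. Thus $Z_j$ is a subtorus. The exponents of the monomials equal to $1$ on $Z_j$ form the set $\mathbb Z^n\cap W_j$ for a lattice subspace $W_j$ of codimension $k_j=\dim Z_j$.

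Let $I_j$ be the ideal of $Z_j$. If $Z_j\ne T$, fix $v_j$ with centre $Z_j$ and $a_j(v_j)=0$. We have $Z_1=T$, and for $j=1$ all references to $I_j$ and $v_j$ below are to be omitted.

*Step 2: cutting down the centre.* Suppose $k=k_j\ge1$. Take a large integer $q_j$ and put $N_j=2\binom{q_j+k-1}{k}$. Since $k!\ge e(k/e)^k$, we have $N_j\le(eq_j/k)^k$ when $q_j$ is large.

By averaging, some translate of $(eq_j/k)\,\pi_{W_j}K_{W_j}$ contains $N_j$ points of $\pi_{W_j}\mathbb Z^n$. They lift to integer points whose distance from a translate of $(eq_j/k)K_{W_j}$ is bounded independently of $q_j$. For large $q_j$, the lifts therefore lie in a translate of $(3q_j/k)K_{W_j}$. Let $P_j$ be spanned by the corresponding $N_j$ monomials. They restrict to distinct characters of $Z_j$, so no nonzero member of $P_j$ vanishes on $Z_j$.

The ideal $\mathfrak m^{q_j}+I_j$ has codimension $N_j/2$ as a vector space. Hence there is
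$$f_j^*\in F_j\cap(\mathfrak m^{q_j}+I_j)^{N_j/2}.\tag{2.3}$$
Let $\alpha_j$ be the minimum of $\operatorname{lct}(\mathfrak D;f)$ over $\mathfrak D\in\mathcal D_j$ and $f\in F_j\cap\mathfrak m$. It exists by (B) and is rational. Then $a_{j+1}\ge0$ on $\mathcal V$, and by translation invariance on all valuations.

Since $0\le a_{j+1}\le a_j$, we have $Z_{j+1}\subset Z_j$. A valuation attaining $\alpha_j$ has $a_{j+1}(v)=0$ and $S_j(v)>0$. So some nonzero member of $P_j$ vanishes on its centre, and hence on $Z_{j+1}$. It follows that $k_{j+1}<k_j$. After $m\le n$ steps we reach $Z_{m+1}=\{1\}$.

Apply Lemma 2.2 to a member of $\mathcal D_{m+1}$ adapted to $v_{m+1}$. This gives the covering in (2.1) with $t_j=3\alpha_jN_jq_j/k_j$.

*Step 3: the inequalities.* Put $\mu_j=\alpha_jN_jq_j/2=t_jk_j/6$ and
$$\delta_j=\inf\{a_j(w)/w(\mathfrak m):\ w\text{ has centre }\{1\}\}\ge0.$$
It suffices to show that $\delta_j\le k_j$ and $\delta_{j+1}+\mu_j\le\delta_j$ for $j\le m$.

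If $\mathfrak D\in\mathcal D_j$ is adapted to $v_j$, then no product containing both $\mathfrak D$ and a positive power of $I_j$ is lc at $1$. So in the following applications of (A), the ideal $I_j$ receives exponent zero.

Write $\mathfrak m=I_j+(y_1)+\dots+(y_{k_j})$, where the $y_i+1$ are monomials giving coordinates on $Z_j$. In a product that is lc at $1$, each $y_i$ has exponent at most $1$. Thus (A) gives $\operatorname{lct}(\mathfrak D;\mathfrak m)\le k_j$, and (2.2) gives $\delta_j\le k_j$.

Now let $w$ have centre $\{1\}$, and choose $\mathfrak D\in\mathcal D_j$ adapted to $v_j$ and $w$. For rational $\lambda\in[0,\delta_{j+1}]$, the product $\mathfrak D\,(f_j^*)^{\alpha_j}\mathfrak m^\lambda$ is lc at $1$ by (2.2). By (2.3), so is $\mathfrak D\,\mathfrak m^\lambda(\mathfrak m^{q_j}+I_j)^{\alpha_jN_j/2}$. By (A), so is $\mathfrak D\,\mathfrak m^{\lambda+\mu_j}$. Evaluating at $w$ gives $\lambda+\mu_j\le a_j(w)/w(\mathfrak m)$, as required. $\square$

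## 3. Coverings by boxes and dense lattices

In what follows sublattices may have any dimension, and $\det(\{\mathbf 0\})=1$. Call a lattice $L$ *dense* if $\det(L')\ge\det(L)$ for every sublattice $L'\subset L$. In that case $\det(\pi_WL)=\det(L)/\det(L\cap W)\le1$ for every lattice subspace $W$. This notion and Lemma 3.2 belong to the theory of the canonical filtration [11].

**LEMMA 3.1.** *Let $L\subset\mathbb R^n$ be a dense $n$-dimensional lattice and let $\mathbf c\in\mathbb R^n_{>0}$. Then there is a box $B=\prod_i[0,\beta_i]$ with $B+L=\mathbb R^n$ and $\sum_ic_i\beta_i\le30\sum_ic_i$.*

PROOF. We call $\sum c_i\beta_i$ the cost of the box. It is additive under Minkowski addition. Define $\sigma_1>\dots>\sigma_n>0$ by
$$\sum_i\log(1+c_i^2/\sigma_k^2)=2k.$$
Then
$$\sum_k\sigma_k=\int_0^\infty\#\{k:\sigma_k>u\}\,du\le\frac12\sum_i\int_0^\infty\log(1+c_i^2/u^2)\,du=\frac\pi2\sum_ic_i.\tag{3.1}$$

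Let $W$ be a lattice subspace of codimension $k\ge1$, and put $p_i=|\pi_W\mathbf e_i|^2$. For a $k$-element set $I$ of indices, let $D_I$ be the volume of the parallelepiped spanned by the $\pi_W\mathbf e_i$, $i\in I$. The Cauchy–Binet formula and Hadamard's inequality give
$$\sum_ID_I^2=1,\qquad\sum_{I\ni i}D_I^2=p_i,\qquad\sum_ip_i=k,\qquad D_I\le\prod_{i\in I}\sqrt{p_i}.$$

Consider the box with sides $e\sigma_kp_i/c_i$. We estimate the volume of its projection by the weighted AM–GM inequality, omitting indices with $p_i=0$ (compare [5]):
$$\sum_ID_I\prod_{i\in I}\frac{e\sigma_kp_i}{c_i}\ \ge\ \sum_ID_I^2\prod_{i\in I}\frac{e\sigma_k\sqrt{p_i}}{c_i}\ \ge\ e^k\prod_i\Big(\frac{\sigma_k^2p_i}{c_i^2}\Big)^{p_i/2}\ \ge\ 1.$$
The last step uses $p\log(x/p)\le p\log(1+x/p)\le\log(1+x)$ for $0<p\le1$. This box has cost $ek\sigma_k$. Enlarge it to a box $K_W$ with positive sides and cost at most $3k\sigma_k$.

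Since $L$ is dense, Proposition 2.1 applies. It gives a covering box of cost at most $3\sum_jt_jk_j\sigma_{k_j}$. By (2.1), $\sum_{j:\,k_j\le k}t_jk_j\le6k$ for every $k$. As $\sigma_k$ is decreasing, summation by parts bounds the cost by $18\sum_k\sigma_k$. By (3.1) this is at most $9\pi\sum_ic_i$. $\square$

Call a lattice subspace $W$ *saturated* if $L\cap W$ is dense and every sublattice of $\pi_WL$ has determinant at least $1$.

**LEMMA 3.2.** *Let $W$ be a lattice subspace with $L\cap W$ dense, and let $N$ be a sublattice of $\pi_WL$ of least determinant. Then $W'=W+\operatorname{span}N$ is saturated, and $\det(\pi_{W'}L)=\det(\pi_WL)/\det(N)$.*

PROOF. A lattice has only finitely many sublattices of determinant at most $1$, so $N$ exists. It is primitive and dense. Each sublattice of $\pi_{W'}L$ has determinant $\det(N')/\det(N)\ge1$, where $N'$ is its preimage in $\pi_WL$. This also gives the determinant formula. Finally, for a sublattice $L'\subset L\cap W'$,
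$$\det(L')\ge\det(L'\cap W)\det(\pi_WL')\ge\det(L\cap W)\det(N)=\det(L\cap W').\qquad\square$$

## 4. Proof of Theorem 1.1

Put $G=\mathbb Z^d/\Lambda$, $g_i=\mathbf e_i+\Lambda$ and $\Delta=\operatorname{gap}^\pm(\Lambda,\mathbf l)$. We may assume that $G$ is nontrivial, so $\Delta>0$. We will select a cheap list of generators whose rescaled lattice of relations is dense, and then apply Lemma 3.1.

A *list* is a sequence of pairs $(i_a,\omega_a)$, $1\le a\le n$, where $i_a\in\{1,\dots,d\}$ and $\omega_a\ge4$ is real. Indices may repeat. The *cost* of the list is $\sum_al_{i_a}\omega_a$. Let $G_0\subset G$ be the subgroup generated by the $g_{i_a}$. Writing $\mathbf x/\boldsymbol\omega=(x_a/\omega_a)_a$, put
$$L=\Big\{\mathbf x/\boldsymbol\omega:\ \mathbf x\in\mathbb Z^n,\ \sum_ax_ag_{i_a}=0\Big\}.$$

A *state* is a list together with a saturated subspace $W$ for $L$. For a state, put $V=W^\perp$, $k=\dim V$, $M=\pi_WL$ and
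$$\Psi=\log\big([G:G_0]\cdot\det(M)\cdot2^k\big).$$
Since $\det(M)\ge1$, we have $\Psi\ge0$, and
$$\Psi<\log2\quad\Longrightarrow\quad G_0=G\ \text{ and }\ L\text{ is dense}.\tag{4.1}$$

There is a well-defined homomorphism
$$\varphi:G_0\to V/M,\qquad \varphi\Big(\sum_ax_ag_{i_a}\Big)=\pi_W(\mathbf x/\boldsymbol\omega)+M.$$
For $s>0$, call an index $i$ *settled at scale $s$* if $g_i\in G_0$ and $\varphi(g_i)$ has a representative $\mathbf u_i\in V$ with $|\mathbf u_i|\le2l_i/s$.

**LEMMA 4.1.** *Suppose that $l_i\le s/4$ and $i$ is not settled at scale $s$. After appending $(i,s/l_i)$ to the list, one can choose a saturated subspace so that $\Psi$ decreases by at least $\log2$.*

PROOF. Put $\omega=s/l_i\ge4$, and let $\nu$ be the order of $g_i$ modulo $G_0$. The new lattice $L^+\subset\mathbb R^{n+1}$ meets $\mathbb R^n$ in $L$. Its projection $M^+\subset V\times\mathbb R$ along $W$ satisfies $M^+\cap V=M$, and its last coordinates form the group $(\nu/\omega)\mathbb Z$. So $\det(M^+)=\det(M)\,\nu/\omega$, while $[G:G_0]$ is divided by $\nu$.

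Apply Lemma 3.2 with a sublattice $N\subset M^+$ of least determinant, and let $r=\dim N$. The decrease in $\Psi$ is
$$\log\omega+\log\det(N)+(r-1)\log2.\tag{4.2}$$

There are three cases.

- If $N\subset V$, then $\det(N)\ge1$, and (4.2) is at least $\log4-\log2$.
- If $N\not\subset V$ and $r\ge2$, then $\det(N)\ge\det(N\cap V)/\omega\ge1/\omega$, and (4.2) is at least $\log2$.
- Otherwise $N$ is generated by a vector $(-\mathbf u,t/\omega)$ with $t$ a positive integer. If $t=1$, then $g_i\in G_0$ and $\mathbf u$ represents $\varphi(g_i)$, so $|\mathbf u|>2/\omega$. Thus $\det(N)\ge2/\omega$ for every value of $t$, and (4.2) is at least $\log2$. $\square$

We next bound $\Psi$ when no such step is available. In each class of $G$ fix a representative $\mathbf x$ with $\sum l_i|x_i|\le\Delta$. Let $X$ be the representative of a uniformly random class. We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information; see [7] for their basic properties.

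**LEMMA 4.2.** *Put $E=\{i:l_i>s/4\}$ and $X_E=(X_i)_{i\in E}$. Suppose that every $i\notin E$ is settled at scale $s$. Define $U:\mathbb R^d\to V$ by $U\mathbf e_i=12\mathbf u_i$ for $i\notin E$ and $U\mathbf e_i=\mathbf 0$ for $i\in E$. Let $Y=UX+Z$, where $Z$ is a standard Gaussian vector in $V$ independent of $X$. Then*
$$\Psi\le\mathsf H(X_E)+\mathsf I(X;Y).$$

PROOF. Fix a representative $\rho(\gamma)\in G$ for each coset $\gamma\in G/G_0$. Let $g=\sum X_ig_i$ and $\gamma=g+G_0$. Take $\boldsymbol\theta$ uniform on $[0,1)^n$ and independent of $X$ and $Z$. Put
$$\boldsymbol\zeta=\pi_W(\boldsymbol\theta/\boldsymbol\omega)+Z/12,\qquad R=\big(\gamma,\ \varphi(g-\rho(\gamma))+\boldsymbol\zeta\big)\in(G/G_0)\times(V/M).$$

The elements $\gamma$ and $g-\rho(\gamma)$ are independent and uniform on $G/G_0$ and $G_0$. If $\mathbf x\in\mathbb Z^n$ represents a uniform element of $G_0$, then $(\mathbf x+\boldsymbol\theta)/\boldsymbol\omega$ is uniform modulo $L$. Hence $R$ is uniform. Its entropy with respect to counting measure times Lebesgue measure is $\log([G:G_0]\det(M))$.

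Since all $\omega_a\ge4$, the variance of $\boldsymbol\zeta$ in any unit direction is at most $1/192+1/144<1/(8\pi e)$. Reduction modulo $M$ does not increase differential entropy, and Gaussians maximise entropy for given covariance. So the conditional entropy of $R$ given $X$ is at most $\mathsf h(\boldsymbol\zeta)\le-k\log2$. Therefore $\Psi\le\mathsf I(X;R)$.

Finally, put $g'=\sum_{i\in E}X_ig_i$. Then $\gamma=g'+G_0$, and the second component of $R$ equals
$$\varphi(g'-\rho(\gamma))+Y/12+\pi_W(\boldsymbol\theta/\boldsymbol\omega).$$
Thus $R$ is a function of $X_E$, $Y$ and $\boldsymbol\theta$. Consequently $\mathsf I(X;R)\le\mathsf I(X;X_E,Y)\le\mathsf H(X_E)+\mathsf I(X;Y)$. $\square$

We will use about $\log d$ scales, so we cannot afford a loss depending on $d$ at each of them. The next lemma treats all scales together. It uses the coordinatewise monotone transport from Talagrand's proof of the Gaussian transportation inequality [20].

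**LEMMA 4.3.** *Let $s_j=2^js_0>0$ for $0\le j\le J$. Let $U_j$ be linear maps from $\mathbb R^d$ to Euclidean spaces with $|U_j\mathbf e_i|\le24\,l_i/s_j$ for all $i$. Put $Y_j=U_jX+Z_j$, where the $Z_j$ are standard Gaussian vectors independent of each other and of $X$. Then*
$$\sum_{j=0}^Js_j\,\mathsf I(X;Y_j)\le48\,\Delta\sqrt{2(J+1)\log(2d)}.$$

PROOF. Put $\iota_j=\mathsf I(X;Y_j\mid Y_{j+1},\dots,Y_J)$. By the chain rule, $\mathsf I(X;Y_j)\le\iota_j+\dots+\iota_J$. Hence
$$\sum_js_j\,\mathsf I(X;Y_j)\le2\sum_js_j\iota_j.\tag{4.3}$$

List the coordinates of $Y_J,Y_{J-1},\dots,Y_0$ in orthonormal bases, in this order, as $y_t=\mathbf a_t\cdot X+z_t$. Condition on $y_1,\dots,y_{t-1}$. The law of $y_t$ is then a finite mixture of Gaussians of variance one. So $y_t=\tau(\gamma_t)$, where $\gamma_t$ is standard Gaussian and $\tau$ is a smooth increasing bijection, depending on the earlier coordinates, with $\tau(x)-x$ bounded.

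Under this conditioning,
$$\mathsf I(X;y_t)=\mathsf h(y_t)-\mathsf h(\gamma_t)=\mathbb E\log\tau'(\gamma_t)\le\mathbb E\,\tau'(\gamma_t)-1=\mathbb E[y_t\gamma_t]-1\le\mathbb E[(\mathbf a_t\cdot X)\gamma_t].$$
Here we used Gaussian integration by parts and $\mathbb E[z_t\gamma_t]\le1$.

Each $\gamma_t$ is standard Gaussian given the earlier coordinates, which determine $\gamma_1,\dots,\gamma_{t-1}$. So the $\gamma_t$ are independent. Group them into vectors $\Gamma_j$ corresponding to the $Y_j$. Averaging and summing the last inequality gives $\iota_j\le\mathbb E[U_jX\cdot\Gamma_j]$. With $\boldsymbol\xi=\sum_js_jU_j^{\mathsf T}\Gamma_j$, we obtain
$$\sum_js_j\iota_j\le\mathbb E[X\cdot\boldsymbol\xi]\le\Delta\,\mathbb E\max_i|\xi_i|/l_i.$$
Each $\xi_i/l_i$ is a centred Gaussian of variance at most $24^2(J+1)$. The expected maximum is therefore at most $24\sqrt{2(J+1)\log(2d)}$. Together with (4.3), this proves the lemma. $\square$

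We now construct the list. Put
$$s_j=2^j\Delta/d,\qquad J=\lceil2\log_2d\rceil+10.$$

At stage $0$, take the pairs $(i,s_0/l_i)$ for all $i$ with $l_i\le s_0/4$. Choose a saturated subspace by Lemma 3.2, starting from $\{\mathbf 0\}$. The cost is at most $ds_0=\Delta$. Each listed index $i_a$ is settled at scale $s_0$, with representative $\pi_W\mathbf e_a/\omega_a$.

At stage $j=1,\dots,J$, apply Lemma 4.1 with $s=s_j$ for as long as possible. Let $\Psi_j$ be the value of $\Psi$ at the end of stage $j$. Stage $j\ge1$ has at most $\Psi_{j-1}/\log2$ steps, each of cost $s_j$. So the final list satisfies
$$\sum_al_{i_a}\omega_a\le\Delta+\frac2{\log2}\sum_{j=0}^Js_j\Psi_j.\tag{4.4}$$

Lemma 4.2 applies at the end of each stage, with $E_j=\{i:l_i>s_j/4\}$. To bound its first term, compare the law of $X_i$ with the distribution on $\mathbb Z$ proportional to $(2d+1)^{-|x|}$. The normalising sum is $1+1/d$, so
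$$\mathsf H(X_i)\le\mathbb E|X_i|\log(2d+1)+1/d.$$
If $l_i>\Delta$, then $X_i=0$ and $\mathsf H(X_i)=0$. Since $\sum_{j:\,s_j<4l_i}s_j\le8l_i$, it follows that
$$\sum_js_j\mathsf H(X_{E_j})\le8\sum_il_i\mathsf H(X_i)\le8\Delta\big(\log(2d+1)+1\big)\le32\,\Delta\log d.$$

The construction does not depend on the value of $X$, so Lemma 4.3 applies to the second terms. Using $J+1\le14\log_2d$ and $\log(2d)\le2\log d$, we get
$$\sum_{j=0}^Js_j\Psi_j\le32\,\Delta\log d+48\,\Delta\sqrt{2(J+1)\log(2d)}\le500\,\Delta\log d.\tag{4.5}$$

As $s_J\ge1024\,d\Delta$, this gives $\Psi_J<\log2$. By (4.1), the final list generates $G$ and its lattice $L$ is dense. By (4.4) and (4.5), its cost is at most $1500\,\Delta\log d$.

Apply Lemma 3.1 to $L$ with $c_a=l_{i_a}\omega_a$, and let $\beta_a$ be the sides of the resulting box. After undoing the scaling, every point of $\mathbb Z^n$ differs by an integer relation among the $g_{i_a}$ from a point of $\prod_a[0,\omega_a\beta_a]$. That point is necessarily integral. Hence every element of $G$ has the form $\sum_ax_ag_{i_a}$ with integers $0\le x_a\le\omega_a\beta_a$.

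The vector $\mathbf b$ with $b_i=\sum_{a:\,i_a=i}\lfloor\omega_a\beta_a\rfloor$ is therefore complete, and
$$\mathbf l\cdot\mathbf b\le\sum_ac_a\beta_a\le30\sum_ac_a\le45000\,\Delta\log d.$$
This proves (1.1). $\square$

## 5. Proof of Theorem 1.2

For (i), take
$$\Lambda=\{\mathbf x\in\mathbb Z^d:\ x_1+2x_2+\dots+dx_d\equiv0 \ (\mathrm{mod}\ d+1)\}.$$
Every nonzero class contains a standard basis vector, so $\operatorname{gap}(\Lambda,\mathbf 1)=1$. If $\mathbf b$ is complete, then
$$d+1\le\prod_i(b_i+1)\le2^{b_1+\dots+b_d}.$$
Conversely, for $t=\lceil\log_2(d+1)\rceil$ the numbers $1,2,4,\dots,2^{t-1}$ are at most $d$, and their subset sums cover all residues. This proves (i).

The same lattice arises in the Frobenius problem for $d+1,d+2,\dots,2d+1$, where the cost vector is $\mathbf l=(d+2,\dots,2d+1)$. Here $\operatorname{gap}(\Lambda,\mathbf l)=2d+1$ and $\operatorname{box}(\Lambda,\mathbf l)\ge(d+2)\log_2(d+1)$. So the order $\log d$ in (1.1) is also sharp among the pairs $(\Lambda,\mathbf l)$ that come from Frobenius numbers.

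For (ii), index the $d=2^k$ coordinates by the vectors $\mathbf v\in\{-1,1\}^k$. Let $\Lambda$ be the kernel of the map $\mathbf x\mapsto\sum x_{\mathbf v}\mathbf v$ from $\mathbb Z^d$ to $(\mathbb Z/q\mathbb Z)^k$.

Since $q$ is odd, every element of $(\mathbb Z/q\mathbb Z)^k$ has a representative whose coordinates are odd and lie in $[-q,q]$. Such a vector is a sum of $q$ sign vectors. Thus the map is onto and $\operatorname{gap}(\Lambda,\mathbf 1)\le q$. An element with first coordinate $(q-1)/2$ needs at least $(q-1)/2$ summands, which gives the lower bound on the gap.

Let $\mathbf b$ be complete. The zonotope $Q=\sum_{\mathbf v}[\mathbf 0,b_{\mathbf v}\mathbf v]$ contains at least $q^k$ integer points. The zonotope $Q+[0,1]^k$ is a sum of segments of total length $\sqrt k\,(\mathbf 1\cdot\mathbf b)+k$. The volume formula for zonotopes and Hadamard's inequality give
$$q^k\le\operatorname{vol}\big(Q+[0,1]^k\big)\le\frac{\big(\sqrt k\,(\mathbf 1\cdot\mathbf b)+k\big)^k}{k!}.$$
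Since $k!\ge(k/e)^k$, we obtain $\mathbf 1\cdot\mathbf b\ge(q/e-1)\sqrt k$. $\square$

If one first lets $\operatorname{gap}(\Lambda,\mathbf l)/\sum_il_i$ tend to infinity with $d$ fixed, the worst limiting ratio $\operatorname{box}/\operatorname{gap}$ has order between $\sqrt{\log d}$ and $\log d$. We do not determine its order in this restricted regime.
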